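# Distributed gradient methods in games without improvement cycles: guarantees that need no potential

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider games with compact convex action sets and Lipschitz costs that are convex and smooth in each player's own action. Distributed asynchronous gradient descent, with bounded gaps between a player's updates, is known to approach the set of Nash equilibria (NE) when a continuous ordinal potential exists. We assume only that unilateral improvements never form a cycle. We prove that all but an $\epsilon$-fraction of the iterates in any sufficiently long window are $\epsilon$-NE. Our bound on the window length involves no potential, and is a tower of exponentials of height twice the number of players. We then characterize the directed interaction graphs on which the whole sequence always approaches the NE set: every player on a directed cycle must have exactly one in-neighbor. With two players, the total number of iterates that are not $\epsilon$-NE is bounded by a polynomial in $1/\epsilon$ whose degree depends only on the smaller action dimension.**

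## I. Introduction

Potential games [1] are a standard model for agents who seek an equilibrium through local decisions. Varma, Veetaseveera, Postoyan and Morărescu [2] introduced the *distributed asynchronous gradient descent* (DAGD), in which players take turns applying finitely many projected gradient steps to their own costs. Their main theorem asserts convergence to a Nash equilibrium (NE) when each cost is convex in the player's own action and the game has a continuous ordinal potential. Its proof rests on the decrease of the potential, and we read it as convergence to the *set* of NE. No rate is given.

Related analyses also rely on the potential. In [3], its decrease is required to dominate a function of the player's gain. An $O(\epsilon^{-2})$ iteration bound is obtained in [4] for weighted potential games, with a constant that depends on the potential. For smooth ordinal potentials, [5] proves that a comparison-based method converges almost surely to the NE set. Without a potential, [6] proves convergence of continuous-time best-response dynamics in several classes, including two players with scalar actions and continuous best responses.

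An ordinal potential, however, reflects only the signs of the gains and not their sizes. Moreover, an ordinal potential game with continuous costs need not have a continuous potential [7]. The closest work that avoids these difficulties is Kukushkin's. He proved in [8] that a compact continuous game without improvement cycles has a NE, and that from every profile *some* improvement path comes arbitrarily close to the NE set; see also [9], [10]. This does not describe the path chosen by a given algorithm.

Here we analyze the unmodified DAGD under Kukushkin's hypothesis. For Lipschitz costs that are convex and smooth in the player's own action, and bounded gaps between updates, we obtain three results.

- Theorem 1 bounds the frequency of iterates that are not $\epsilon$-NE, for any number of players. To our knowledge, no potential-free bound was available even in the setting of [2].
- Theorem 2 determines exactly the interaction graphs on which the conclusion of [2] survives the removal of the potential.
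- Theorem 3 gives a polynomial bound for two players.

We borrow from [8] the idea of closing a nearly closed improvement path by continuity. The new difficulty is that gradient updates can be arbitrarily small, and small improvements do not survive perturbation. We handle this by an induction on the number of active players, using a pigeonhole argument over scales that is standard in combinatorics.

Section II sets up the problem and Section III presents Theorems 1 and 2. Section IV gives better bounds in special cases, and the example that completes Theorem 2.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|x|_S$ for the distance to $S$, $\mathbf P_S$ for the projection onto $S$, and $s_+:=\max\{s,0\}$. A *window* is a set of integers $[k,l):=\{k,\dots,l-1\}$. Let $\mathrm{tow}_0(s):=s$ and $\mathrm{tow}_{h+1}(s):=2^{\mathrm{tow}_h(s)}$. We use the *packing bound*: a subset of $\mathbb R^n$ of diameter at most $R$ contains at most $(1+2R/\delta)^n$ points at mutual distance at least $\delta$.

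## II. Problem statement

### A. Game model

Each player $i\in\{1,\dots,N\}$ chooses $x_i$ in a non-empty compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$ and pays $J_i(x)$, where $x=(x_i,x_{-i})\in\mathcal X:=\prod_i\mathcal X_i$. Let $d:=\sum_i d_i$, and let $D\ge1$ bound the diameter of $\mathcal X$.

*Definition 1 (Improvement):* A move from $x$ to $y$ is an *improvement* if $y_{-i}=x_{-i}$ and $J_i(y)<J_i(x)$ for some $i$. An *improvement path* is a finite succession of improvements. It is an *improvement cycle* if it has at least one move and ends where it starts. □

*Assumption 1:* The game has no improvement cycle. □

A function that strictly decreases under every improvement is a *generalized ordinal potential* [1]. Every ordinal potential is one, and the existence of one, continuous or not, implies Assumption 1.

*Assumption 2:* Each $J_i$ is $G$-Lipschitz on $\mathcal X$, with $G\ge1$. For each $x_{-i}$, the function $J_i(\cdot,x_{-i})$ is convex and has an $L_i$-Lipschitz gradient. □

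Continuously differentiable costs are automatically Lipschitz on $\mathcal X$.

*Definition 2 (Approximate NE):* Let
$$E_i(x):=J_i(x)-\min_{v\in\mathcal X_i}J_i(v,x_{-i}),\qquad E(x):=\max_iE_i(x).$$
A profile $x$ is an *$\epsilon$-NE* if $E(x)\le\epsilon$. The set of NE is $\mathcal X^*:=\{x:E(x)=0\}$. □

Each $E_i$ is $2G$-Lipschitz and at most $GD$.

### B. Gradient responses

Fix step sizes $\gamma_i>0$ with $\gamma_iL_i\le1$, integers $M_i\ge1$, a schedule $\theta$, and any $x(0)\in\mathcal X$. At update $k$ of the DAGD [2], player $i=\theta(k)$ obtains $x_i(k+1)$ from $x_i(k)$ by applying $M_i$ times the map
$$z\mapsto \mathbf P_{\mathcal X_i}\big(z-\gamma_i\nabla_iJ_i(z,x_{-i}(k))\big).\tag{1}$$
The other actions are unchanged. The *length* of the update is $|x(k+1)-x(k)|$, and its *gain* is $\Delta_k:=J_i(x(k))-J_i(x(k+1))$.

*Assumption 3:* Every player is scheduled in every window of length $K$. □

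We call $N,d,K,G,D,\gamma_i,M_i$ the *parameters*. We seek guarantees that depend on nothing else.

## III. Main results

We begin with three lemmas. Define
$$A:=\max_i\max\{1,\sqrt{2\gamma_iM_i}\},\qquad b:=\max_i\max\{1,(G+D/\gamma_i)\sqrt{2\gamma_i}\},$$
and $B:=b+2GKA$.

*Lemma 1:* Under Assumption 2, $\Delta_k\ge0$ and
$$|x(k+1)-x(k)|\le A\sqrt{\Delta_k},\qquad E_{\theta(k)}(x(k))\le b\sqrt{\Delta_k}.\tag{2}$$
If Assumption 3 also holds, then
$$E(x(k))\le B\max_{t\in[k,k+K)}\sqrt{\Delta_t}.\tag{3}$$
□

*Proof:* Let $f$ be convex with $L$-Lipschitz gradient, and let $z^+$ be the projected gradient step from $z$ with step size $\gamma$, where $\gamma L\le1$. By [11, Theorem 10.16], every feasible $v$ satisfies
$$2\gamma\big(f(z^+)-f(v)\big)\le|v-z|^2-|v-z^+|^2.\tag{4}$$
Take $f=J_i(\cdot,x_{-i}(k))$. With $v=z$, each inner step satisfies $|z^+-z|^2\le2\gamma_i(f(z)-f(z^+))$. Summing and applying the Cauchy–Schwarz inequality gives the first bound in (2).

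Now apply (4) to the first inner step, with $v$ a minimizer. This gives $f(z^+)-f(v)\le D|z^+-z|/\gamma_i$. Hence $E_i(x(k))\le(G+D/\gamma_i)|z^+-z|\le b\sqrt{\Delta_k}$.

Finally, each player $i$ is scheduled at some $t\in[k,k+K)$, and $E_i(x(k))\le E_i(x(t))+2G|x(t)-x(k)|$. Thus (2) implies (3). ■

In particular, every update that changes the profile is an improvement. The next lemma replays the large updates of a window between two slightly different endpoints.

*Lemma 2:* Suppose Assumption 2 holds, and consider any sequence $x(k),\dots,x(l)$ of unilateral updates. Given $\lambda>0$, call an update *large* if its gain is at least $\lambda$. Let $S$ be the set of players with a large update, and $\sigma$ the total length of the other updates. If $y,y'\in\mathcal X$ agree outside $S$ and
$$|y-x(k)|+|y'-x(l)|+\sigma<\frac{\lambda}{2G},\tag{5}$$
then there is an improvement path from $y$ to $y'$ with one move per large update. □

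*Proof:* For $k\le t\le l$, define $v_i(t)$ as follows.

- If player $i$ has no large update in $[k,t)$, set $v_i(t)=y_i$.
- If it has one in $[k,t)$ and none in $[t,l)$, set $v_i(t)=y_i'$.
- Otherwise set $v_i(t)=x_i(t'+1)$, where $t'$ is its latest large update before $t$.

Then $v(k)=y$ and $v(l)=y'$. The profile $v(t)$ changes only at large updates, and only in the component of the updating player.

Let $\sigma_i$ be player $i$'s contribution to $\sigma$. In all three cases,
$$|v_i(t)-x_i(t)|\le|y_i-x_i(k)|+|y'_i-x_i(l)|+\sigma_i .$$
Minkowski's inequality and (5) give $|v(t)-x(t)|<\lambda/(2G)$. At a large update $t$ of player $i$, we therefore have $J_i(v(t))-J_i(v(t+1))>\Delta_t-\lambda\ge0$. ■

To make $\sigma$ small, we choose the threshold among the numbers $\lambda_m:=2^{-4^m}$.

*Lemma 3:* Under Assumption 2, take a window of length $w\ge10GA$ and an integer $m_0\ge w$. There is $\lambda\in\{\lambda_{m_0},\dots,\lambda_{m_0+w}\}$ such that the updates in the window with gain below $\lambda$ have total length at most $\lambda/(10G)$. □

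*Proof:* One of the $w+1$ disjoint intervals $[\lambda_{m+1},\lambda_m)$, $m_0\le m\le m_0+w$, contains none of the $w$ gains. Take $\lambda=\lambda_m$. By (2), the total length in question is at most $wA\sqrt{\lambda_{m+1}}=wA\lambda^2$. The claim follows from $10GAw\le w^2\le 2^{4^w}\le1/\lambda$. ■

We can now state the general guarantee. Let
$$C:=16\max\{8,\ d,\ 10GA,\ 1+10GD\sqrt d,\ B^2,\ 3K(N+1)\}.$$

*Theorem 1:* Under Assumptions 1–3, the following hold.

1) For every $\epsilon\in(0,1)$, every window of length $T\ge\mathrm{tow}_{2N}(C/\epsilon^2)$ contains at most $\epsilon T$ indices $k$ for which $x(k)$ is not an $\epsilon$-NE.
2) $\mathcal X^*$ is non-empty. For every $r>0$, the fraction of $k\in[0,T)$ with $|x(k)|_{\mathcal X^*}\ge r$ tends to zero as $T\to\infty$.
3) If the game also has a continuous generalized ordinal potential, then $|x(k)|_{\mathcal X^*}\to0$. □

*Proof:* Choose a power of two $q$ with $C/(16\epsilon^2)\le q<C/(8\epsilon^2)$. Call an update *significant* if its gain is at least $1/q$. Set
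$$w_1:=q,\qquad w_{j+1}:=2^{128^{w_j}}.$$
A window is *$j$-dense* if it has length $w_j$ and contains at least $jw_j/q$ significant updates. We prove the following by induction on $j$.

*Claim.* In a $j$-dense window, at least $j$ distinct players have an update with gain at least $\lambda_{2w_j}$.

For $j=1$ this holds because $1/q\ge\lambda_{2q}$. Assume it for $j$, and write $w=w_j$ and $W=w_{j+1}$. Then $w$ divides $W$ and $W\ge3w$.

Let $I$ be a $(j+1)$-dense window. Lemma 3 with $m_0=W$ gives $\lambda\in[\lambda_{2W},\lambda_W]$ such that the updates in $I$ with gain below $\lambda$ have total length $\sigma\le\lambda/(10G)$. Let $S$ be the set of players with a gain of at least $\lambda$ in $I$. We suppose that $S$ has at most $j$ elements and construct an improvement cycle.

*Step 1: a near return.* Split $I$ into blocks of length $w$. The blocks that are not $j$-dense contain at most $jW/q$ significant updates in total. Hence at least $W/(qw)$ blocks are $j$-dense.

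Since $\mathcal X$ lies in a cube of side $D$, it can be partitioned into at most $(q/\lambda_{3w})^d$ cells of diameter at most $\lambda_{3w}/(10G)$. As $d\le q\le w$ and $w\ge8$,
$$\log_2\big(qw(q/\lambda_{3w})^d\big)\le2w+w(w+64^w)<128^w=\log_2W.$$
There are thus more $j$-dense blocks than cells. Two of them start at times $k<k'$ with
$$|x(k)-x(k')|\le\lambda_{3w}/(10G).\tag{6}$$
Put $l:=k+w\le k'$.

*Step 2: the active players.* Apply Lemma 3 to $[k,l)$ with $m_0=2w$. It gives a threshold $\mu$ with $\lambda\le\lambda_{3w}\le\mu\le\lambda_{2w}$. By the induction hypothesis, at least $j$ players have a gain of at least $\mu$ in $[k,l)$. They all belong to $S$, so they are exactly the players of $S$.

*Step 3: the cycle.* Let $S'\subset S$ be the set of players with a gain of at least $\lambda$ in $[l,k')$. Define $z_i=x_i(k')$ for $i\in S'$ and $z_i=x_i(l)$ otherwise. Then $|z-x(k')|\le\sigma$. Lemma 2 on $[l,k')$, with threshold $\lambda$, gives a possibly empty improvement path from $x(l)$ to $z$, because $2\sigma<\lambda/(2G)$.

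The profiles $z$ and $x(l)$ agree outside $S$, and (6) gives $|z-x(k)|\le2\mu/(10G)$. Apply Lemma 2 on $[k,l)$ with threshold $\mu$, $y=z$ and $y'=x(l)$. The left side of (5) is at most $3\mu/(10G)$, so there is an improvement path from $z$ to $x(l)$ with at least $j\ge1$ moves.

The two paths form an improvement cycle, contradicting Assumption 1. Hence $S$ has at least $j+1$ elements, and the claim follows since $\lambda\ge\lambda_{2W}$.

*Step 4: counting.* By the claim, no window is $(N+1)$-dense. Moreover, $8w_{j+1}\le\mathrm{tow}_2(8w_j)$, so
$$K\le w_{N+1}\le\mathrm{tow}_{2N}(8q)\le T.$$
Any window of length $T+K$ is covered by windows of length $w_{N+1}$ with total length at most $3T$. It therefore contains at most $3T(N+1)/q$ significant updates.

If $E(x(k))>\epsilon$, then (3) gives an update in $[k,k+K)$ with gain above $\epsilon^2/B^2\ge1/q$. So a window of length $T$ contains at most $3KT(N+1)/q\le\epsilon T$ such indices $k$. This proves item 1.

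Item 1 shows that the continuous function $E$ has minimum zero on $\mathcal X$. On the compact set $\{x:|x|_{\mathcal X^*}\ge r\}$, it is bounded away from zero. Letting $\epsilon\to0$ in item 1 proves item 2.

For item 3, let $\phi$ be the potential. The sequence $\phi(x(k))$ is non-increasing and converges. If $\Delta_k\not\to0$, there is a subsequence with a fixed player and gains bounded away from zero along which $(x(k),x(k+1))\to(u,v)$. The move from $u$ to $v$ is an improvement, yet $\phi(u)=\phi(v)$, which is impossible. Thus $\Delta_k\to0$, so $E(x(k))\to0$ by (3), and compactness gives item 3. ■

*Remark 1:* Item 3 recovers the conclusion of [2] by the usual argument. Items 1 and 2 use the update rule only through (2). They therefore also hold for exact best responses when the costs are uniformly strongly convex in the player's own action, with adjusted $A$ and $b$. □

We next ask when item 3 holds without a potential. Let $\Gamma$ be a directed graph on the players, without loops. A game is *on $\Gamma$* if each $J_i$ depends only on $x_i$ and the actions of the in-neighbors of $i$. Convexity forces every late gain to have a recent cause.

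*Lemma 4:* Consider a game on $\Gamma$ under Assumptions 2 and 3. Given $\eta>0$, set $w:=K\lceil4b^2GD/\eta^2\rceil$ and $\eta':=(\eta/(4GAw))^2$. If player $i$ gains at least $\eta$ at an update $k\ge w$, then one of its in-neighbors gains at least $\eta'$ at an update in $[k-w,k)$. □

*Proof:* Suppose not. By (2), the in-neighbors' updates in this window change $E_i$ by at most $\eta/2$ in total. Each update of $i$ lowers $E_i$ by exactly its gain, and the remaining updates leave $E_i$ unchanged.

Since $E_i(x(k))\ge\eta$, we have $E_i\ge\eta/2$ throughout the window. Player $i$ has at least $w/K$ updates there, each with gain at least $\eta^2/(4b^2)$ by (2). It follows that $E_i(x(k-w))\ge\eta/2+GD$, which is impossible. ■

*Theorem 2:* The following are equivalent.

1) Every player on a directed cycle of $\Gamma$ has exactly one in-neighbor.
2) For every game on $\Gamma$ and every run of the DAGD satisfying Assumptions 1–3, $|x(k)|_{\mathcal X^*}\to0$.

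When they hold, the total number of iterates of such a run that are not $\epsilon$-NE is bounded in terms of $\epsilon$ and the parameters alone. □

*Proof:* Assume 1). Call a player *settling* if, for every $\eta>0$, its number of updates with gain at least $\eta$ is bounded in terms of $\eta$ and the parameters. By (3), it suffices to prove that every player is settling.

The costs of the members of a directed cycle depend only on the members' actions. Deleting all other updates leaves a DAGD for the game among these members, which satisfies Assumptions 1–3. We first work in that game.

Fix $\eta$ and apply Lemma 4 repeatedly around the cycle. This gives an integer $w\ge10GA$ and a number $\eta'>0$, depending only on $\eta$ and the parameters, with the following property. If $\Delta_t\ge\eta$ and $t\ge w$, then every member gains at least $\eta'$ at some update in $[t+1-w,t+1)$. Call a window of length $w$ *full* if every member has such an update in it.

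Choose $m_0\ge w$ with $\lambda_{m_0}\le\eta'$, and put $\delta:=\lambda_{m_0+w}/(10G)$. Suppose that $[k,k+w)$ is full, that $k'\ge k+w$, and that $|x(k')-x(k)|\le\delta$. For the threshold supplied by Lemma 3, every member has a large update in $[k,k+w)$. Lemma 2 gives a non-empty improvement path from $x(k')$ to $x(k+w)$. The DAGD leads back to $x(k')$, contradicting Assumption 1.

Thus disjoint full windows start at profiles more than $\delta$ apart. Grouping starting times modulo $w$, the packing bound allows at most $w(1+2D/\delta)^d$ full windows. Hence all members of directed cycles are settling.

Returning to the original game, order the remaining players so that each one's in-neighbors either lie on directed cycles or come earlier. By Lemma 4, a player whose in-neighbors are all settling is settling. Induction gives 2) and the final assertion.

Conversely, suppose that a player $i$ on a directed cycle has an in-neighbor $j$ other than its predecessor. If $j$ lies on the cycle, the edge $j\to i$ closes a shorter cycle that omits this predecessor. In either case, some directed cycle has an in-neighbor outside it. Proposition 2 in Section IV-C shows that 2) then fails. ■

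With unrestricted interactions, Theorem 2 says that the potential in [2] can be replaced by Assumption 1 exactly when $N\le2$. For $N\ge3$, the exceptional times in item 2 of Theorem 1 cannot be removed.

## IV. Performance evaluation

The bound in Theorem 1 is very large. We now give smaller bounds for two players and for two other update rules, and then construct the example needed for Theorem 2.

### A. Two players

*Theorem 3:* Let $N=2$ and $d_2\le d_1$. Under Assumptions 1–3, for every $\epsilon\in(0,1)$, at most $(C'/\epsilon)^{8d_2+12}$ indices $k\ge0$ satisfy $E(x(k))>\epsilon$. The constant $C'$ depends only on $K,G,D,\gamma_i,M_i$. □

*Proof:* A *turn* is a maximal run of updates by one player, and it has fewer than $K$ updates. Let $y(n)$ be the profile at the start of turn $n\ge0$, and $g_n$ the total gain of that turn. If $i$ moves in turn $n$ and $j$ is the other player, then (2) and the Cauchy–Schwarz inequality give
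$$E_i(y(n))\le B\sqrt{g_n},\qquad|E_j(y(n+1))-E_j(y(n))|\le B\sqrt{g_n}.\tag{7}$$
Also $E_i(y(n+1))=E_i(y(n))-g_n$. Put
$$\eta:=(\epsilon/B)^2,\quad\kappa:=\eta^2/(8B^2),\quad\rho:=(\kappa/B)^2,\quad w:=\lceil GD/\kappa\rceil.$$
Call $n\ge1$ a *junction* if $g_{n-1}\ge\rho$ and $g_n\ge\rho$.

*Step 1: junctions are few.* Let $s(n):=(y_2(n),J_1(y(n))/G)\in\mathbb R^{d_2+1}$. Suppose that two junctions $n<n'$ of equal parity satisfy $|s(n)-s(n')|<\rho/(2G)$.

If player 2 moves in turn $n$, set $z=(y_1(n),y_2(n'))$. Then
$$J_1(z)<J_1(y(n'))+\rho\le J_1(y(n'-1)),$$
$$J_2(z)>J_2(y(n))-\rho\ge J_2(y(n+1)).$$
If player 1 moves in turn $n$, set $z=(y_1(n'),y_2(n))$. Then
$$J_2(z)<J_2(y(n'))+\rho\le J_2(y(n'-1)),$$
$$J_1(z)>J_1(y(n))-\rho\ge J_1(y(n+1)).$$
In both cases $y(n'-1),z,y(n+1)$ is an improvement path. Since $n+1\le n'-1$, the DAGD closes it into a cycle, which is impossible. The points $s(n)$ lie in a set of diameter at most $2D$, so there are at most $Q:=2(1+8GD/\rho)^{d_2+1}$ junctions.

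*Step 2: large gains follow junctions.* Let $g_n\ge\eta$ and $n\ge2w$. Suppose that none of $n,n-2,\dots,n-2w+2$ is a junction. Let $i$ be the player of turn $n$ and $e_m:=E_i(y(n-2m))$, so that $e_0\ge\eta$.

If $m<w$ and $e_m\ge\eta$, then $g_{n-2m}\ge\rho$ by (7), and hence $g_{n-2m-1}<\rho$. Using (7) again,
$$e_{m+1}\ge e_m+g_{n-2m-2}-\kappa.$$
This first gives $e_{m+1}\ge\eta/2$, so that $g_{n-2m-2}\ge2\kappa$ by (7). It then gives $e_{m+1}\ge e_m+\kappa$. By induction $e_w>GD$, which is impossible.

Therefore at most $w(2+Q)$ turns have gain at least $\eta$. By (3), at most $K^2w(2+Q)$ indices satisfy $E(x(k))>\epsilon$. Substituting $\kappa=\epsilon^4/(8B^6)$ and $\rho=\epsilon^8/(64B^{14})$ gives the bound. ■

### B. Triggered and random updates

The next result does not use Assumption 3. Its first item is essentially a quantitative form of the argument in [8].

*Proposition 1:* Under Assumptions 1 and 2, let $\epsilon>0$ and $n_\epsilon:=\lceil(1+4GDb^2/\epsilon^2)^d\rceil$.

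1) Suppose that updates with gain below $(\epsilon/b)^2$ are discarded and that each player is scheduled infinitely often. Then fewer than $n_\epsilon$ updates are accepted, and the final profile is an $\epsilon$-NE.
2) Suppose that the unmodified DAGD uses independent draws $\theta(k)$, each selecting every player with probability at least $p>0$. Then the expected time of the first visit to an $\epsilon$-NE is at most $n_\epsilon p^{-n_\epsilon}$. □

*Proof:* Consider an improvement path whose gains are all at least $\rho:=(\epsilon/b)^2$. If $|x(k)-x(l)|<\rho/(2G)$ for some $k<l$, Lemma 2 with $y=y'=x(l)$ gives a cycle. By the packing bound, the path thus has fewer than $n_\epsilon$ moves. In item 1, every player eventually discards an update at the final profile, which is an $\epsilon$-NE by (2).

For item 2, selecting a player with $E_i>\epsilon$ gives a gain above $\rho$. From any profile, some list of fewer than $n_\epsilon$ selections therefore reaches an $\epsilon$-NE. Each successive block of $n_\epsilon$ draws begins with such a list with conditional probability at least $p^{n_\epsilon}$, and the bound follows. ■

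### C. An example without convergence

*Proposition 2:* Suppose that a directed cycle of $\Gamma$ has an in-neighbor outside it. There are a game on $\Gamma$ with $C^2$ costs and a round-robin run of the DAGD, satisfying Assumptions 1–3, for which $|x(k)|_{\mathcal X^*}\not\to0$. □

*Proof:* The outside player is a *clock* with action $\tau\in[0,1]$. Its out-neighbor on the cycle has action $a\in[0,9]\times[0,5]$. The subsequent members of the cycle are *relays* with actions $r_1,\dots,r_\ell\in[-1,1]$, where $\ell\ge1$. Any other players have constant costs.

*Step 1: the costs.* Define the convex $C^2$ functions
$$f_0(a)=a_2+\tfrac13\left(\tfrac{a_1}9-a_2\right)_+^3,\qquad f_1(a)=a_2+\tfrac13\left(1-\tfrac{a_1}9-a_2\right)_+^3,$$
$$f_2(a)=(a_1-a_2-1)_+^3 .$$
The unique minimizers of $f_0$ and $f_1$ are $(0,0)$ and $(9,0)$, respectively. Both functions equal $a_2$ when $a_2\ge1$, and are below $1$ when $a_2<1$. Let
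$$\beta(a)=\big(1-|a-(5,2)|^2\big)_+^3-\big(\tfrac1{3000}-f_0(a)\big)_+^3 .$$
If $a_1\ge1$, then $f_0(a)\ge1/2187$. So $Z_-:=\{f_0<1/3000\}$ lies in $\{a_1<1,\ a_2<1\}$, and $f_2$ vanishes on it. The function $\beta$ is negative exactly on $Z_-$, and positive exactly on the open unit disc $Z_+$ centered at $(5,2)$.

Let $h_0,h_1,h_2:[0,\infty)\to[0,1]$ consist of disjoint pulses, occurring in the repeating order $h_1,h_2,h_0$. Each pulse has a fixed smooth rising ramp, a plateau at $1$, and a fixed smooth falling ramp. The plateau lengths are chosen in Step 3. Whatever these lengths, the functions $p_j(\tau):=\tau^3h_j(-\ln\tau)$, with $p_j(0):=0$, are $C^2$ on $[0,1]$.

The costs are
$$J_\tau=\tau^5/5,\qquad J_{r_1}=-\beta(a)r_1,\qquad J_{r_{m+1}}=-r_mr_{m+1}\quad(1\le m<\ell),$$
$$J_a=\big((r_\ell)_+^3+p_0\big)f_0+(-r_\ell)_+^3\,(p_1f_1+p_2f_2).$$
This is a game on $\Gamma$ satisfying Assumption 2 with $L_i=100$. Take $\gamma_i=1/100$ and $M_i=1$.

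*Step 2: no improvement cycle exists.* The clock cannot move in a cycle, since its cost depends only on $\tau$. For the fixed value of $\tau$, choose $j$ such that the two functions $p_{j'}$, $j'\ne j$, vanish. Every improvement of $a$ then strictly lowers $f_0$ or $f_j$.

Put $U=\{a_2<1\}$ if $j=1$, and $U=Z_-$ otherwise. No improvement takes $a$ out of $U$. Along a cycle, $a$ is therefore always in $U$, where $\beta\le0$, or always outside $U$, where $\beta\ge0$. So $r_1$ can move in only one direction and must be constant. The same argument applies successively to $r_2,\dots,r_\ell$. Only $a$ can then move, and a single player cannot form a cycle.

*Step 3: the run.* Start from $\tau=1$, $a=(0,0)$ and $r_m=-1$ for all $m$. Over the rounds $t$, the clock obeys $\tau_{t+1}=\tau_t(1-\tau_t^3/100)$. Hence $\tau_t$ decreases to $0$, which forces $\sum_t\tau_t^3=\infty$.

By (4), projected gradient descent on a convex function, with admissible steps, never increases the distance to a minimizer. If the step sizes have infinite sum, its values tend to the minimum. We can thus choose the plateaus successively, ending each once the goal stated below is reached. Each goal persists during the falling ramp.

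- *Pulse of $h_1$.* The action $a$ descends $f_1$ inside $\{a_2<1\}$, so the relays stay at $-1$. The goal is $|a-(9,0)|\le1/10$.
- *Pulse of $h_2$.* The action moves in the direction $(-1,1)$ toward the line $a_1-a_2=1$, without crossing it. Since $a_1+a_2\ge8.8$, it avoids $Z_+$ and the relays stay at $-1$. Its limit on an unending plateau would be within $1/10$ of $(5,4)$. The goal is $|a-(5,4)|\le1/4$.
- *Pulse of $h_0$.* Whatever the relays do, $a$ descends $f_0$ with step size between $p_0/100$ and $1/50$. It moves vertically while $a_2\ge1$, so some iterate satisfies $|a-(5,2)|\le1/2$. It then tends to the origin, where $\beta<0$, and the relays return one after another to $-1$. The goal is that $a\in Z_-$ and all relays equal $-1$.

The three pulses can now be repeated, so $|a-(5,2)|\le1/2$ infinitely often.

No NE has $a\in Z_+$. Indeed, $\beta(a)>0$ would force $r_1=\dots=r_\ell=1$, and then $a=(0,0)$. The run therefore returns infinitely often to a compact set disjoint from $\mathcal X^*$. ■

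## V. Conclusion

Under Assumptions 2 and 3, the absence of improvement cycles is enough for the DAGD to spend asymptotically all of its time near the NE set, with an explicit bound that involves no potential. It guarantees convergence of the whole sequence to that set exactly on the graphs of Theorem 2, and it gives a polynomial bound for two players. We do not claim convergence to a single equilibrium, nor that the height in Theorem 1 or the exponent in Theorem 3 is optimal.
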